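# Minimax Ratio Bounds for Forecasting Weakly Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** For linear predictors and the squared loss, a weakly stationary process has zero discrepancy. We ask what can be learned from this fact alone, without mixing, ergodicity, boundedness or higher moments. We show that one forecaster can stay within a fixed factor of the best ARMA$(q,r)$ predictor on every weakly stationary process if and only if it sees $T\ge 2q$ observations. We determine the optimal factor for all $T$, $q$ and $r$, up to a polynomial in $q+r$. It is $\kappa^{q+r}$, where $\kappa$ is an explicit function of $(T-2q)/(q+r)$ that decreases from $4$ to $e^{4G/\pi}=3.2099\ldots$, and $G$ is Catalan's constant. For autoregressive predictors, the factor is exactly $4^q$ at $T=2q$, and least squares over stable filters attains the optimal base for every $T\ge2q$. The limiting base does not improve for strictly stationary, finitely dependent processes. The proofs rest on a characterization of the optimal factor for an arbitrary class of linear predictors.

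**Keywords** Time series · weak stationarity · discrepancy · oracle inequalities · unbounded loss · mixing · weighted Chebyshev polynomials

## 1 Introduction

Let $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ be a real square-integrable process. We observe $\mathbf Y_1^T=(Y_1,\ldots,Y_T)$ and forecast $Y_{T+1}$ under the squared loss. We describe a linear predictor by its *filter*, a power series $a(z)=\sum_{j\ge0}a_jz^j$ with real, absolutely summable coefficients and $a_0=1$. The predictor forecasts $Y_t$ by $-\sum_{j\ge1}a_jY_{t-j}$. Its residual is $(a*Y)_t=\sum_{j\ge0}a_jY_{t-j}$, and its *averaged error* is $\bar{\mathcal L}_t(a)=\mathbb E[(a*Y)_t^2]$.

Kuznetsov and Mohri (2017) measure non-stationarity, relative to a class $\mathcal A$, by the *discrepancy*
$$\bar d(t_1,t_2)=\sup_{a\in\mathcal A}|\bar{\mathcal L}_{t_1}(a)-\bar{\mathcal L}_{t_2}(a)|.$$
Their Lemma 12 shows that the discrepancy of linear autoregressive predictors vanishes when $\mathbf Y$ is *weakly stationary*, that is, when $\mathbb E[Y_t]$ is constant and $\mathbb E[Y_sY_t]$ is a function of $s-t$. Indeed, in that case $\mathbb E[Y_sY_t]=\int z^{s-t}d\mu$ for a finite measure $\mu$ on the unit circle $\mathbb T$, and for every $t$,
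$$\bar{\mathcal L}_t(a)=\bar{\mathcal L}(a):=\int_{\mathbb T}|a|^2\,d\mu .\tag{1}$$
Their learning bounds need two more ingredients: mixing, and control of the size or the moments of the loss.

What remains when both are removed? We define the *minimax ratio* $\mathcal C_T(\mathcal A)$ as the infimum of the numbers $C$ for which some Borel function $f\colon\mathbb R^T\to\mathbb R$ satisfies
$$\mathbb E\big[(Y_{T+1}-f(\mathbf Y_1^T))^2\big]\le C\inf_{a\in\mathcal A}\bar{\mathcal L}(a)\quad\text{for every weakly stationary }\mathbf Y.\tag{2}$$
Randomizing $f$ does not help, by Jensen's inequality. The left side of (2) is the expected path-dependent error: the forecaster is tested on the path it has seen. This differs from the impossibility result of Kuznetsov and Mohri (2017, Theorem 2), where the learned hypothesis is scored by its averaged error. It is not evident that $\mathcal C_T$ is ever finite for a rich class, since (2) has no additive term and even an infinite path need not determine $\mu$.

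Call a real polynomial $P$ *stable* if $P(0)=1$ and $P$ has no zero in the open unit disc. The ARMA$(q,r)$ predictors form the class
$$\mathcal A_{q,r}=\{P/Q:\ P,Q\text{ stable},\ \deg P\le q,\ \deg Q\le r,\ Q\text{ has no zero on }\mathbb T\}.$$
Requiring $P$ to be stable does not change the infimum in (2), because
$$|1-\alpha z|=|\alpha|\,|1-z/\bar\alpha|\ge|1-z/\bar\alpha|\qquad(|\alpha|>1,\ z\in\mathbb T).\tag{3}$$
For $r=0$, the benchmark is therefore the best linear function of the last $q$ observations. For $r>0$, it uses the infinite past.

To state our main result, define for $0\le k\le1$ and $\lambda\ge0$
$$I(k)=\frac2\pi\int_0^{\pi/2}\log\Big(2+2\sqrt{1-k^2\sin^2\vartheta}\Big)\,d\vartheta,\qquad \kappa(\lambda)=\sup_{0<k\le1}k^\lambda e^{I(k)}.\tag{4}$$
We prove that $\mathcal C_T(\mathcal A_{q,r})$ is infinite for $T<2q$. For $T\ge2q$, with $n=q+r$ and $\lambda=(T-2q)/n$, we prove
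$$\kappa(\lambda)^n\le\mathcal C_T(\mathcal A_{q,r})\le35\,n^3(4+\log n)^3\,\kappa(\lambda)^n .$$
The base decreases from $\kappa(0)=4$ to $\kappa_\infty=e^{4G/\pi}$, where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.

To our knowledge, neither the finiteness nor the size of this ratio was known. Oracle inequalities for time series usually assume some form of weak dependence (Meir, 2000; Alquier et al, 2013; Jirak and Köstenberger, 2024; Brock and Nagler, 2026). In that setting, McDonald et al (2011) observed that the stability constraint alone regularizes an autoregression. Kuznetsov and Mohri (2015) dispense with mixing, but they use bounded losses and a path-dependent discrepancy that weak stationarity does not control. Online methods bound cumulative errors, with additive terms that depend on a bound for the observations or the disturbances (Györfi and Lugosi, 2002; Anava et al, 2013; Ghai et al, 2020; Pai and Zheng, 2026). Signals obeying an unknown recurrence can be predicted at a polynomial price when they are observed in white Gaussian noise; see Ostrovskii (2024) and the work of Juditsky and Nemirovski discussed there. Robust prediction (Franke, 1985) minimizes the worst absolute error over a given set of spectra, and Eldar and Merhav (2005) study a ratio criterion for linear estimators. In our problem, linear forecasters have infinite ratio once $q\ge2$, since none is exact on all sinusoids.

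Several of our tools are classical. The reduction to pairs of hypotheses follows the pattern of optimal recovery (Donoho, 1994), and Section 2 adapts the duality of Elfving (1952) from optimal design. Section 4 uses the weighted potential theory of Mhaskar and Saff (1985). Potential theory has a long history in prediction with a known spectrum (Babayan and Ginovyan, 2023). Fixed polynomial prefilters are used in online prediction by Marsden and Hazan (2025) and by Pai and Zheng (2026), whose differencing filter is the product of our extremal pair $(1\mp z)^q$. The constant $\sqrt{\kappa_\infty}$ occurs in an inequality of Boyd (1992) for factors of polynomials, and $I$ is, up to normalization, the integral in Onsager's (1944) free energy.

Section 2 solves the problem exactly for two predictors, and Section 3 passes to arbitrary classes. Section 4 treats the extremal problem that gives the ARMA bounds of Section 5. Section 6 analyzes empirical risk minimization, also for non-stationary data. Section 7 shows that mixing does not lower the limiting base.

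## 2 Common Minorants and Confusable Paths

Let $\mathcal P_T$ be the space of real polynomials of degree at most $T$. For filters $a$ and $a'$, set
$$\gamma_T(a,a')=\max\{b(0):\ b\in\mathcal P_T,\ |b|\le\min(|a|,|a'|)\text{ on }\mathbb T\}.\tag{5}$$
When $\gamma_T$ is small, there are two paths that agree up to time $T$ and then separate, one well predicted by $a$ and the other by $a'$.

A *trigonometric sum* is a finite, possibly empty, expression $y_t=\sum_lc_l\cos(\omega_lt+\psi_l)$ with all $c_l>0$. Its *cost* for $a$ is $S_a(y)=\sum_lc_l|a(e^{i\omega_l})|$.

**Lemma 1** *For every $\tau>\gamma_T(a,a')$, there are trigonometric sums $y,y'$ with $y_t=y'_t$ for $1\le t\le T$, $y_{T+1}-y'_{T+1}=1$, and $S_a(y)+S_{a'}(y')\le\tau$.*

*Proof* Put $g=\min(|a|,|a'|)$. By compactness, there is $\eta>0$ such that $b(0)\le\tau$ for all $b\in\mathcal P_T$ with $|b|\le g+\eta$ on $\mathbb T$. Let $\mathcal K\subset\mathbb R^{T+1}$ be the convex hull of the vectors
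$$\frac{(\cos(\omega j+\psi))_{j=0}^T}{g(e^{i\omega})+\eta},\qquad\omega,\psi\in[0,2\pi].$$
This set is compact. Its support function at the coefficient vector of $b$ is $h(b)=\max_{\mathbb T}|b|/(g+\eta)$. Since $b(0)\le\tau h(b)$ for all $b$, the vector $(1,0,\ldots,0)$ lies in $\tau\mathcal K$. Hence
$$\mathbf 1_{j=0}=\sum_lc_l\cos(\omega_lj+\psi_l)\quad(0\le j\le T),\qquad c_l>0,\quad\sum_lc_l\,g(e^{i\omega_l})\le\tau .$$
Substitute $j=T+1-t$. Let $y$ collect the terms at whose frequency $|a|\le|a'|$, and let $-y'$ collect the others. Changing the sign of a frequency does not affect the cost, because the filters are real. □

The next lemma makes a trigonometric sum a likely path of a weakly stationary process.

**Lemma 2** *Let $y$ be a trigonometric sum and let $S>S_a(y)$. There is a centered weakly stationary process $\mathbf Y$ with $\bar{\mathcal L}(a)\le S^2/2$ that equals $y$ and $-y$ on two disjoint events of probability $1/4$ each. It is bounded, and every finite linear combination $X$ of its coordinates satisfies $\mathbb E[e^X]\le e^{\mathbb E[X^2]}$.*

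*Proof* If the sum is empty, take $\mathbf Y=0$. Otherwise let it have $J$ terms. Choose $w_l>|a(e^{i\omega_l})|$ with $\sum_lc_lw_l=S$, and put $s_l=\sqrt{Sc_l/(2w_l)}$. The vector
$$\xi^0=(c_1/s_1,0,\ldots,c_J/s_J,0)\in\mathbb R^{2J}$$
has squared norm $2$. Let $u_1,\ldots,u_{2J-1}$ be an orthonormal basis of its orthogonal complement.

With probability $1/2$ let $\xi=\pm\xi^0$, and otherwise let $\xi=\sqrt2\sum_j\pm u_j$, all signs being independent and uniform. Then $\xi$ is centered with identity covariance. Also $\mathbb E[e^{u\cdot\xi}]\le e^{\|u\|^2}$ for every $u$, since $\cosh x\le e^{x^2/2}$. Define
$$Y_t=\sum_ls_l\big(\xi_{2l-1}\cos(\omega_lt+\psi_l)+\xi_{2l}\sin(\omega_lt+\psi_l)\big).$$
Then $\mathbb E[Y_tY_{t'}]=\sum_ls_l^2\cos(\omega_l(t-t'))$, and $\mathbf Y=\pm y$ when $\xi=\pm\xi^0$. Finally, $\bar{\mathcal L}(a)\le\sum_ls_l^2w_l^2=S^2/2$. □

For a forecaster $f$, write $f_o(x)=(f(x)-f(-x))/2$. By convexity,
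$$\tfrac12(u-f(x))^2+\tfrac12(-u-f(-x))^2\ge(u-f_o(x))^2 .\tag{6}$$

**Proposition 1** *For any two filters, $\mathcal C_T(\{a,a'\})=\gamma_T(a,a')^{-2}$.*

*Proof* Suppose $b$ attains (5) and $b(0)>0$. By (1), the linear forecaster with filter $b/b(0)$ satisfies (2) with $C=b(0)^{-2}$.

Conversely, let $f$ satisfy (2). Take $\tau,y,y'$ as in Lemma 1, and let $x=(y_1,\ldots,y_T)$. Applying (2) and (6) to the process of Lemma 2 gives $\frac12(y_{T+1}-f_o(x))^2\le CS^2/2$ for every $S>S_a(y)$. Thus
$$|y_{T+1}-f_o(x)|\le\sqrt C\,S_a(y).$$
In the same way, $|y'_{T+1}-f_o(x)|\le\sqrt C\,S_{a'}(y')$. Adding gives $1\le\sqrt C\,\tau$. Let $\tau$ decrease to $\gamma_T(a,a')$. □

## 3 Ratio Bound for General Classes

We now show that the hardest pair in a class determines its minimax ratio up to a factor $T+1$. Define
$$\Gamma_T(\mathcal A)=\sup_{a,a'\in\mathcal A}\gamma_T(a,a')^{-2}.$$
We first record how pairwise inequalities produce a single forecaster.

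**Lemma 3** *Let $(N_a)_{a\in\mathcal A}$ be seminorms on $\mathbb R^T\times\mathbb R$ such that $|u-u'|\le N_a(x,u)+N_{a'}(x,u')$ for all $a,a',x,u,u'$. Then some Borel function $f$ satisfies $|u-f(x)|\le N_a(x,u)$ for all $a,x,u$.*

*Proof* Put $f(x)=\sup_{a,u}\,(u-N_a(x,u))$. By hypothesis, $f(x)\le u'+N_{a'}(x,u')$ for all $a',u'$. So $f$ is finite and has the stated property. It is Borel because it is a supremum of continuous functions. □

**Theorem 1** *For every nonempty class $\mathcal A$ of filters,*
$$\Gamma_T(\mathcal A)\le\mathcal C_T(\mathcal A)\le(T+1)\,\Gamma_T(\mathcal A).$$

*Proof* The lower bound follows from Proposition 1. For the upper bound, assume $\Gamma=\Gamma_T(\mathcal A)<\infty$. For $y=(y_1,\ldots,y_{T+1})$, define the seminorm
$$\|y\|_a=\max\{(b*y)_{T+1}:\ b\in\mathcal P_T,\ |b|\le|a|\text{ on }\mathbb T\}.$$
If $y$ and $y'$ differ only in the last coordinate and $b$ attains (5), then
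$$\gamma_T(a,a')\,|y_{T+1}-y'_{T+1}|=|(b*y)_{T+1}-(b*y')_{T+1}|\le\|y\|_a+\|y'\|_{a'} .$$
Lemma 3 gives a forecaster whose squared error is at most $\Gamma\|\mathbf Y_1^{T+1}\|_a^2$ for every $a\in\mathcal A$.

Let $X=(Y_{T+1},\ldots,Y_1)^\top$ and $\Sigma=\mathbb E[XX^\top]$, with pseudo-inverse $\Sigma^+$. Almost surely $X$ lies in the range of $\Sigma$, and then $(b^\top X)^2\le(b^\top\Sigma b)(X^\top\Sigma^+X)$ for all $b$. If $|b|\le|a|$ on $\mathbb T$, then $b^\top\Sigma b=\int|b|^2d\mu\le\bar{\mathcal L}(a)$. Therefore
$$\mathbb E\big[\|\mathbf Y_1^{T+1}\|_a^2\big]\le\bar{\mathcal L}(a)\operatorname{rank}\Sigma\le(T+1)\,\bar{\mathcal L}(a).\qquad\square$$

Theorem 1 involves no measure of the size of $\mathcal A$, such as a covering number. For example, suppose all filters in $\mathcal A$ have degree at most $q$ and satisfy $|a|\le\Lambda$ on $\mathbb T$, as happens under an $\ell_1$ constraint on the coefficients. Taking $b=aa'/\Lambda$ in (5) gives $\Gamma_{2q}\le\Lambda^2$, and so $\mathcal C_{2q}\le(2q+1)\Lambda^2$.

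The lower bound of Theorem 1 is attained by classes with two elements. The upper bound is attained, up to a constant, by the seasonal predictors.

**Proposition 2** *Let $T=2q$ and $\mathcal A=\{1\}\cup\{1-z^j:1\le j\le q\}$. Then $\Gamma_T(\mathcal A)\le4$ and $\mathcal C_T(\mathcal A)\ge T/12$.*

*Proof* The first claim is the case $\Lambda=2$ above. For the second, let $f$ satisfy (2), and consider the $J\ge q/3$ integers $j$ with $2q/3<j\le q$.

A train of unit spikes with period $j$, uniform phase and a uniform global sign is stationary, and $1-z^j$ predicts it without error. So $f$ is exact on it. Consequently, $f$ forecasts $\pm1$ when the sample equals $\pm1$ at both $T+1-j$ and $T+1-2j$ and vanishes elsewhere. As $j$ varies, these $2J$ times are distinct.

Define another process as follows. With probability $2/3$, choose one of these $j$ uniformly, put independent uniform signs at its two times, and put zero everywhere else. With probability $1/3$, put zero at the $2J$ times and independent uniform values $\pm\sqrt{2/J}$ at all other times. This is a white noise, with $\bar{\mathcal L}(1)=2/(3J)$. With probability at least $1/3$, $f$ forecasts $\pm1$ while $Y_{T+1}=0$. Hence $C\ge J/2\ge T/12$. □

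## 4 A Weighted Chebyshev Problem

Evaluating $\Gamma_T(\mathcal A_{q,r})$ leads to the following question. How small can two stable polynomials be made on $\mathbb T$ by one multiplier $v$ of given degree with $v(0)=1$?

We use two standard facts. Let $\pi_\alpha$ be the Poisson measure on $\mathbb T$ for $|\alpha|<1$, and the point mass at $\alpha$ for $|\alpha|=1$. Then
$$\log|1-\alpha z|=\int\log|1-\zeta z|\,d\pi_\alpha(\zeta)\qquad(|\alpha|,|z|\le1).\tag{7}$$
Next, let $\vartheta$ be uniform on $[-\pi/2,\pi/2]$. For $k>0$ and real $t$,
$$\mathbb E\log\big(2|k\sin\vartheta-t|\big)\ge\log k,\quad\text{with equality if }|t|\le k.\tag{8}$$

**Lemma 4** *If $\deg v\le m$, $v(0)=1$ and $n\ge1$, then*
$$\max_{z\in\mathbb T}\ |v(z)|^2\max(|1-z|,|1+z|)^{2n}\ge\kappa(m/n)^n .$$

*Proof* Fix $k\in(0,1]$. Let $s=k\sin\vartheta$, and let $Z$ be one of the points $z_\pm=is\pm\sqrt{1-s^2}$ of $\mathbb T$, chosen by a fair coin. Then
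$$\mathbb E\log\big(\max(|1-Z|,|1+Z|)^2\big)=\mathbb E\log\big(2+2\sqrt{1-s^2}\big)=I(k).$$
For $\zeta\in\mathbb T$,
$$|1-\zeta z_+|\,|1-\zeta z_-|=|1-2is\zeta-\zeta^2|=2|s+\operatorname{Im}\zeta|,$$
so (8) gives $\mathbb E\log|1-\zeta Z|^2\ge\log k$. This inequality extends to $|\zeta|<1$ by (7), and then to $|\zeta|>1$ by (3). Writing $v=\prod_{l=1}^m(1-\zeta_lz)$, we obtain $\mathbb E\log|v(Z)|^2\ge m\log k$. The maximum in the statement is thus at least $k^me^{nI(k)}$. Take the supremum over $k$. □

The main step is to show that no pair is essentially worse than $(1\mp z)^n$. For a probability measure $\sigma$ on $\mathbb T$, write $U_\sigma(z)=\int\log|1-\zeta z|^2\,d\sigma(\zeta)$.

**Lemma 5** *Let $\lambda>0$. For any probability measures $\sigma,\sigma'$ on $\mathbb T$, there is a probability measure $\nu$ on $\mathbb T$ such that*
$$\lambda U_\nu(z)+\max(U_\sigma(z),U_{\sigma'}(z))\le\log\kappa(\lambda)\qquad\text{for all }|z|<1.\tag{9}$$

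*Proof* For $|z|<1$, the map $\sigma\mapsto U_\sigma(z)$ is affine and weakly continuous. The triples $(\nu,\sigma,\sigma')$ satisfying (9) therefore form a compact convex set, and so do the pairs $(\sigma,\sigma')$ for which $\nu$ exists. Convex combinations of pairs of distinct point masses are dense among all pairs. After a rotation, it thus suffices to treat the point masses at $e^{i\psi}$ and $e^{-i\psi}$, with $0<\psi<\pi$.

For $z=e^{\pm i\omega}$ with $0\le\omega\le\pi$, put $x=\cos\omega$. Then $\max(U_\sigma(z),U_{\sigma'}(z))=\log W(x)$, where
$$W(x)=4\sin^2\frac{\omega+\psi}2=2-2x\cos\psi+2\sqrt{1-x^2}\,\sin\psi .$$
The function $W$ is continuous, positive and strictly concave on $[-1,1]$.

We use the existence of weighted equilibrium measures (Saff and Totik, 1997, Theorem I.1.3). For a continuous function $V$ on $[-1,1]$, there are a probability measure $\nu_0$ on $[-1,1]$ of finite logarithmic energy and a constant $c_0$ with the following property. The function $V(x)-\int\log|x-t|\,d\nu_0(t)$ is at most $c_0$ on the support of $\nu_0$. It is at least $c_0$ on $[-1,1]$ outside a set of capacity zero, hence almost everywhere.

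Take $V=-\lambda^{-1}\log W$, and set
$$F(x)=\lambda\int\log(2|x-t|)\,d\nu_0(t)+\log W(x).$$
For some constant $F_0$, we have $F\ge F_0$ on the support of $\nu_0$ and $F\le F_0$ almost everywhere.

The support has no gap. Indeed, if $x_1<x_2$ were the endpoints of a gap, then $F$ would be strictly concave on $[x_1,x_2]$ and at least $F_0$ at both ends. It would then exceed $F_0$ throughout the gap. Finite energy excludes a single point. So the support is an interval $[c-k,c+k]$ with $0<k\le1$. Averaging $F\ge F_0$ over $x=c+k\sin\vartheta$ and using the equality case of (8) gives
$$F_0\le\lambda\log k+\mathbb E\log W(c+k\sin\vartheta).$$

To bound the last term, take $|u|\le k$ and write $c\pm u=\cos\omega_\pm$ with $\omega_\pm\in[0,\pi]$. Then $2|u|=|\cos\omega_+-\cos\omega_-|\le2|\sin\frac{\omega_+-\omega_-}2|$, and hence
$$\sqrt{W(c+u)W(c-u)}=4\sin\frac{\omega_++\psi}2\sin\frac{\omega_-+\psi}2\le2+2\cos\frac{\omega_+-\omega_-}2\le2+2\sqrt{1-u^2}.$$
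Since $\vartheta$ is symmetric, $\mathbb E\log W(c+k\sin\vartheta)\le I(k)$. Thus $F_0\le\log\kappa(\lambda)$.

Let $\nu$ be the conjugation-invariant measure on $\mathbb T$ whose image under $\zeta\mapsto\operatorname{Re}\zeta$ is $\nu_0$. For $z,\zeta\in\mathbb T$, we have $|1-\zeta z||1-\bar\zeta z|=2|\operatorname{Re}z-\operatorname{Re}\zeta|$. On $\mathbb T$, the left side of (9) therefore equals $F(\operatorname{Re}z)$, which is at most $\log\kappa(\lambda)$ almost everywhere. By (7) and Fubini's theorem, $\lambda U_\nu+U_\sigma$ and $\lambda U_\nu+U_{\sigma'}$ are the Poisson integrals of their boundary values. This proves (9). □

It remains to replace $\nu$ by the zeros of a polynomial. For $n\ge1$ and $m\ge0$, put
$$m_*=\min\Big(m,\Big\lceil\frac n\pi\log(n+1)\Big\rceil\Big),\qquad L_n=n(4+\log n).\tag{10}$$
Note that $2n+m_*+1\le L_n$. Lemma 7 in Appendix A gives
$$\kappa(m_*/n)^n\le e^{1/(2\pi)}\,\kappa(m/n)^n.\tag{11}$$

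**Proposition 3** *Let $R,R'$ be stable of degree at most $n$, and let $m\ge0$. There is a real polynomial $v$ with $v(0)=1$ and $\deg v\le m_*$ such that*
$$\max(|Rv|,|R'v|)^2\le35\,L_n^2\,\kappa(m/n)^n\quad\text{on }\mathbb T.$$

*Proof* If $m=0$, take $v=1$ and use $|R|,|R'|\le2^n$. Otherwise put $\lambda=m_*/n$ and $N=n+m_*$.

Write $R=\prod_{j=1}^n(1-\alpha_jz)$ with $|\alpha_j|\le1$. By (7), $\log|R|^2=nU_\sigma$ with $\sigma=\frac1n\sum_j\pi_{\alpha_j}$. Define $\sigma'$ from $R'$ in the same way, and take $\nu$ from Lemma 5.

View $\nu$ as a distribution of angles in $[0,2\pi)$. For $1\le l\le m_*$, let $\beta_l$ be its quantile of order $(l-\frac12)/m_*$, and put $v(z)=\prod_l(1-e^{i\beta_l}z)$. The empirical distribution function of the $\beta_l$ is within $1/(2m_*)$ of the distribution function of $\nu$.

Let $|z|=\rho:=N/(N+1)$. The function $\beta\mapsto\log|1-e^{i\beta}z|$ has total variation $2\log\frac{1+\rho}{1-\rho}=2\log(2N+1)$ on $[0,2\pi]$. Integration by parts gives
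$$\log|v(z)|\le\frac{m_*}2U_\nu(z)+\log(2N+1).$$
By (9), $|Rv|$ and $|R'v|$ are at most $(2N+1)\kappa(\lambda)^{n/2}$ on the circle $|z|=\rho$.

Both polynomials have degree at most $N$. Divide them by $z^N$ and apply the maximum principle on $|z|\ge\rho$. On $\mathbb T$, the bound then grows by at most the factor $\rho^{-N}\le e$. The claimed inequality follows from (11), $2N+1\le2L_n$ and $4e^{2+1/(2\pi)}<35$.

Finally, replace $v(z)$ by $(v(z)+\overline{v(\bar z)})/2$. This makes $v$ real and preserves the bound, because $R$ and $R'$ are real. □

## 5 Minimax Ratio for ARMA Predictors

We can now prove the main result.

**Theorem 2** *Let $q,r\ge0$ and $n=q+r\ge1$. If $T<2q$, then $\mathcal C_T(\mathcal A_{q,r})=\infty$. If $T\ge2q$ and $\lambda=(T-2q)/n$, then*
$$\kappa(\lambda)^n\le\mathcal C_T(\mathcal A_{q,r})\le35\,L_n^3\,\kappa(\lambda)^n .$$
*Moreover, $\mathcal C_{2q}(\mathcal A_{q,0})=4^q$ for every $q\ge1$.*

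*Proof* Suppose $T<2q$. A polynomial dominated on $\mathbb T$ by both $|1-z^q|$ and $|1+z^q|$ vanishes at $2q$ points. Hence $\gamma_T(1-z^q,1+z^q)=0$, and Theorem 1 gives the first claim. From now on, let $m=T-2q\ge0$.

For the lower bound, fix $0<\rho<1$ and take
$$a(z)=\frac{(1-z)^q}{(1+\rho z)^r},\qquad a'(z)=a(-z).$$
Let $b$ be feasible in (5), with $b(0)>0$. It vanishes to order $q$ at $\pm1$, so $b=b(0)(1-z^2)^qv$ with $v(0)=1$ and $\deg v\le m$. On $\mathbb T$, the constraints become
$$b(0)\,|v|\,|1\pm z|^q\,|1\pm\rho z|^r\le1 .$$
Since $|1\pm\rho z|^2\ge\rho|1\pm z|^2$ there, Lemma 4 gives $b(0)^2\rho^r\kappa(\lambda)^n\le1$. Let $\rho\to1$ and apply Theorem 1.

For the upper bound, let $a=P/Q$ and $a'=P'/Q'$ belong to $\mathcal A_{q,r}$. Apply Proposition 3 to $R=P'Q$ and $R'=PQ'$, and put $B=35L_n^2\kappa(\lambda)^n$. The polynomial
$$b=PP'v/\sqrt B=aRv/\sqrt B=a'R'v/\sqrt B$$
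has degree at most $T_*=2q+m_*$, and $|b|\le\min(|a|,|a'|)$ on $\mathbb T$. Thus $\Gamma_{T_*}\le B$. A forecaster may discard all but its last $T_*$ observations, so Theorem 1 yields $\mathcal C_T\le\mathcal C_{T_*}\le(T_*+1)B\le L_nB$.

Finally, let $r=0$ and $T=2q$. The lower bound is $\kappa(0)^q=4^q$. For the matching upper bound, define
$$N_a(y)=\sum_{j=0}^q\binom qj\,|(a*y)_{T+1-j}| .$$
A stable polynomial of degree at most $q$ has $|a_j|\le\binom qj$. If $y$ and $y'$ differ only at time $T+1$, it follows that
$$|y_{T+1}-y'_{T+1}|=|(a'*a*y)_{T+1}-(a*a'*y')_{T+1}|\le N_a(y)+N_{a'}(y').$$
So Lemma 3 applies. By Minkowski's inequality, $\mathbb E[N_a(\mathbf Y_1^{T+1})^2]\le4^q\bar{\mathcal L}(a)$. □

Theorem 2 describes the whole learning curve. For autoregressions, no guarantee is possible before time $2q$. The base is $4$ at time $2q$, and by Lemma 7 it is below $3.24$ at time $3q$. After $2q+\lceil\frac q\pi\log(q+1)\rceil$ observations, further data can improve the ratio by at most a polynomial factor in $q$.

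The lower bound uses only the processes of Lemma 2. It therefore persists if all linear statistics are required to be sub-Gaussian with an absolute constant. On the other hand, forecasting zero costs only $\mathbb E[Y_0^2]$. The exponential ratio is thus a statement about highly predictable processes, whose variance is exponentially larger than their optimal error.

## 6 Empirical Risk Minimization

The forecaster of Theorem 1 is not a familiar one. For autoregressions, least squares over stable filters and a short window has the same guarantee up to a factor $4$. We state this for arbitrary processes, so that the discrepancy reappears.

Let $q\ge1$ and $T\ge2q$. Define $m_*$ by (10) with $n=q$ and $m=T-2q$, and put $N=q+m_*$. Let $\widehat a$ be the lexicographically first minimizer of
$$\sum_{t=T-N+1}^T(a*Y)_t^2$$
over the compact set $\mathcal A_{q,0}$. It depends only on $\mathbf Y_1^T$.

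**Theorem 3** *Let $\lambda=(T-2q)/q$, and let $\bar d$ be the discrepancy of $\mathcal A_{q,0}$. For every square-integrable process,*
$$\mathbb E\big[(\widehat a*Y)_{T+1}^2\big]\le140\,L_q^3\,\kappa(\lambda)^q\Big(\inf_{a\in\mathcal A_{q,0}}\bar{\mathcal L}_{T+1}(a)+\frac1{N+1}\sum_{t=T-N+1}^T\bar d(t,T+1)\Big).$$

*Proof* Fix a path and a filter $a\in\mathcal A_{q,0}$. Write $\varepsilon=a*Y$ and $\widehat\varepsilon=\widehat a*Y$. Take $v$ from Proposition 3 for the pair $a,\widehat a$, and put $B=35L_q^2\kappa(\lambda)^q$.

The polynomials $av$ and $\widehat av$ have degree at most $N$ and constant term $1$. By Parseval's identity, their coefficient vectors have Euclidean norm at most $\sqrt B$. At time $T+1$, the identity $(av)*\widehat\varepsilon=(\widehat av)*\varepsilon$ reads
$$\widehat\varepsilon_{T+1}=\sum_{j=0}^N(\widehat av)_j\,\varepsilon_{T+1-j}-\sum_{j=1}^N(av)_j\,\widehat\varepsilon_{T+1-j}.$$
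The Cauchy–Schwarz inequality and the minimality of $\widehat a$ give
$$\widehat\varepsilon_{T+1}^{\,2}\le4B\sum_{t=T-N+1}^{T+1}\varepsilon_t^2 .$$
Take expectations, and use $\bar{\mathcal L}_t(a)\le\bar{\mathcal L}_{T+1}(a)+\bar d(t,T+1)$ and $N+1\le L_q$. □

Unconstrained least squares has infinite ratio, even on i.i.d. data. Take $q=1$ and let $Y_t$ be uniform on $\{0,\pm\delta,\pm1\}$. With probability $5^{-T}$ the sample is $(0,\ldots,0,\delta,1)$, and the forecast is $1/\delta$. The error diverges as $\delta\to0$, while the benchmark stays below $1$.

## 7 Mixing and the Minimax Ratio

The processes of Lemma 2 are in general neither strictly stationary nor mixing. We now show that imposing both properties leaves the base $\kappa_\infty$ unchanged. The construction uses two finite pulses that begin identically. Below, $\|\cdot\|$ is the norm of $\ell_2(\mathbb Z)$.

**Lemma 6** *Let $q\ge1$, $a=(1-z)^q$ and $a'=(1+z)^q$. There are finitely supported real sequences $y,y'$ such that*
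$$y_t=y'_t\ \ (t<0),\qquad(y_0-y'_0)^2\ge\kappa_\infty^q,\qquad\|a*y\|^2+\|a'*y'\|^2\le\tfrac54 .$$

*Proof* By the Fejér–Riesz theorem, $|a|^2+|a'|^2=|g|^2$ on $\mathbb T$ for a real polynomial $g$ with no zero in the closed unit disc. The mean value property gives
$$\log\big(g(0)^2\big)=\frac1{2\pi}\int_0^{2\pi}\log|g(e^{i\omega})|^2d\omega\ge\frac q{2\pi}\int_0^{2\pi}\log(2+2|\cos\omega|)\,d\omega=qI(1).$$
By Lemma 7, $g(0)^2\ge\kappa_\infty^q$.

Identify a sequence $(u_t)$ with the series $\sum_tu_tz^t$, and define
$$u(z)=\frac{a'(1/z)}{g(1/z)},\qquad u'(z)=-\frac{a(1/z)}{g(1/z)} .$$
These sequences vanish for $t>0$ and decay exponentially as $t\to-\infty$. On $\mathbb T$, we have $|u|^2+|u'|^2=1$ and $a'u-au'=g$. In particular, $\|u\|^2+\|u'\|^2=1$.

Convolution with $1\pm z$ is a bijection on the space of sequences that decay exponentially at $-\infty$. Let $y,y'$ be the solutions in this space of $a*y=u$ and $a'*y'=u'$. Then $(aa')*(y-y')=g$, so $y-y'$ is the coefficient sequence of the power series $g/(aa')$. It vanishes for $t<0$ and equals $g(0)$ at $t=0$.

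It remains to truncate. Let $\chi$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. Multiplying both sequences by $\chi(t/D)$ preserves the first two properties. We claim that $a*(\chi(\cdot/D)y)\to u$ in $\ell_2$ as $D\to\infty$.

On $t\le0$, the claim follows from the exponential decay of $y$. For $0<t\le D$, both sequences vanish. For $t>0$, $y_t$ is a polynomial in $t$ of degree less than $q$. Its product with $\chi(t/D)$ has $q$th derivative $O(1/D)$, and therefore $q$th differences $O(1/D)$. Only $O(D)$ of these are nonzero, so the times $t>D$ contribute $O(1/D)$ to the squared norm. This proves the claim.

The same argument applies to $(-1)^ty'_t$. The third property thus holds for large $D$. □

**Theorem 4** *For every $q\ge1$ there is an integer $M$, depending only on $q$, with the following property. For every $T$ and every forecaster $f$, some moving average $\mathbf Y$ of order at most $M$ in i.i.d. $\{0,\pm1\}$-valued variables satisfies*
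$$\mathbb E\big[(Y_{T+1}-f(\mathbf Y_1^T))^2\big]>\tfrac13\,\kappa_\infty^q\inf_{a\in\mathcal A_{q,0}}\bar{\mathcal L}(a).$$

*Proof* Take $a,a',y,y'$ from Lemma 6, and choose an even $M$ such that both pulses are supported in $[-M/2,M/2]$. Choose $p\in(0,1)$ with $(1-p)^{T+M}>5/6$. Let the variables $\xi_s$ be i.i.d., equal to $1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise. Set
$$Y_t=\sum_s\xi_s\,y_{t-s},\qquad Y'_t=\sum_s\xi_s\,y'_{t-s}.$$
The averaged errors of $a$ on $\mathbf Y$ and of $a'$ on $\mathbf Y'$ sum to $p(\|a*y\|^2+\|a'*y'\|^2)\le5p/4$.

The coordinates $1,\ldots,T+1$ of either process depend on $T+M+1$ of the variables $\xi_s$. For each sign, with probability greater than $\frac56\cdot\frac p2$, we have $\xi_{T+1}=\pm1$ and all the others vanish. Both samples then equal $\pm x$, where $x=(y_{-T},\ldots,y_{-1})$, and the targets are $\pm y_0$ and $\pm y'_0$. By (6), the expected errors of $f$ on the two processes sum to more than
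$$\frac{5p}6\Big((y_0-f_o(x))^2+(y'_0-f_o(x))^2\Big)\ge\frac{5p}{12}\,\kappa_\infty^q=\frac{\kappa_\infty^q}3\cdot\frac{5p}4 .$$
One of the two processes therefore satisfies the claim. □

These processes are bounded and strictly stationary. Their $\beta$- and $\varphi$-mixing coefficients vanish beyond lag $M$, however large $T$ is. This is consistent with the bounds of Kuznetsov and Mohri (2017), whose remainder terms are additive. Here the optimal error is at most of order $1/T$, so those terms dominate it.

## 8 Conclusion

Weak stationarity alone allows a forecaster to match the best ARMA$(q,r)$ predictor up to a fixed factor, from $2q$ observations on. We determined that factor up to a polynomial in $q+r$ at every sample size, and exactly for autoregressions at the threshold. Its limiting base $e^{4G/\pi}$ persists for autoregressions under sub-Gaussian tails, and separately under finite dependence. Two questions remain open. We do not know whether the polynomial factor in Theorem 2 can be replaced by a constant. We also do not know whether the guarantee of Theorem 3 can be achieved in polynomial time, since the stable filters form a non-convex set for $q\ge3$.

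## A Proofs

Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-1/2}d\vartheta$ be the complete elliptic integral of the first kind.

**Lemma 7** *The function $\kappa$ is non-increasing, $\kappa(0)=4$, and $I(1)=4G/\pi=\log\kappa_\infty$. For $\lambda>0$, the supremum in (4) is attained at the unique $k$ with $\frac2\pi K(k)=1+\lambda$, and*
$$0\le\log\frac{\kappa(\lambda)}{\kappa_\infty}\le\frac1{2\pi(e^{\pi\lambda}-1)} .$$
*In particular, (11) holds.*

*Proof* Monotonicity is clear from (4), and $\kappa(0)=e^{I(0)}=4$ because $I$ is continuous and decreasing. Integrating the Fourier series $\log(2+2\cos\vartheta)=2\sum_{j\ge1}(-1)^{j+1}\cos(j\vartheta)/j$ gives $I(1)=4G/\pi$.

With $\Delta=\sqrt{1-k^2\sin^2\vartheta}$, we have $k\,\partial_k\log(1+\Delta)=1-1/\Delta$. Hence
$$\frac d{dk}\big(\lambda\log k+I(k)\big)=\frac{1+\lambda-\frac2\pi K(k)}k .$$
Since $\frac2\pi K$ increases from $1$ to $\infty$ on $[0,1)$, this identifies the maximizer and shows that
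$$\log\frac{\kappa(\lambda)}{\kappa_\infty}=\int_0^1\Big(\frac2\pi K(k)-1-\lambda\Big)_+\frac{dk}k .$$
The power series of $K$ and the bound $\binom{2j}j\le4^j/\sqrt{\pi j}$ give
$$\frac2\pi K(k)-1=\sum_{j\ge1}\binom{2j}j^2\frac{k^{2j}}{16^j}\le\frac1\pi\log\frac1{1-k^2}.$$
Put $x=1-k^2$ and $x_0=e^{-\pi\lambda}$. The integral is then at most
$$\frac1{2\pi}\int_0^{x_0}\frac{\log(x_0/x)}{1-x}\,dx\le\frac{x_0}{2\pi(1-x_0)},$$
which is the stated bound.

Inequality (11) is trivial if $m_*=m$. Otherwise $e^{\pi m_*/n}-1\ge n$, and so $\kappa(m_*/n)^n\le e^{1/(2\pi)}\kappa_\infty^n\le e^{1/(2\pi)}\kappa(m/n)^n$. □
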